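# A Short Proof of the Closed-Loop Error Bound for Joint State and Topology Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Zhu, Shen and Zhu bounded the ultimate mean-square errors of a Koopman filter and an elastic-net topology estimator that feed each other. Their theorem assumes Lipschitz dictionaries, bounded interaction features and filter gains, bounded noise variance, mismatch and drift, a uniformly positive definite regularized Gram matrix, and a small-gain condition. We give a shorter, self-contained proof with the same constants. Its key observation is that every admissible data window weights a newer sample at least as heavily as an older one. A single induction on an explicit power-law envelope then gives boundedness and the ultimate bound together, for sliding, forgetting and growing windows. The same induction proves their multi-step theorem for intermittent sensing, with the chain rule in place of a convex-hull lemma. Under the hypotheses of either theorem, the envelope is also a finite-time bound on the transient.

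## I. Introduction

In many power, traffic and biological networks, neither the node states nor the coupling weights are observed directly. An online estimator may then alternate between a filter, which needs the weights, and a regression, which needs the states. Each module inherits the errors of the other, so a guarantee has to cover the pair.

Peng, Zhu, Shen and Zhu [1] gave such a guarantee for their Koopman-GKFA algorithm. Their main result [1, Thm. VI.4] bounds both errors explicitly under a small-gain condition, and [1, Thm. VI.6] extends it to filters that contract only over several steps. We know of no other proof of either result. The original argument prepares a topology-error theorem from three auxiliary results. It then follows the classical small-gain pattern [2]: boundedness is proved first, and upper limits are taken in a second pass.

The tools used here have a longer history. Recovering the limit of a sequence from a relation with its own averages goes back to Mercer [3]; see also Leslie and Love [4]. Power-law comparison functions are established in the study of unbounded delays [5], [6]. In [6] the delayed time tends to infinity, whereas a growing window retains the initial error forever, so we prove the comparison we need directly. Applying Cauchy–Schwarz to the optimality condition is standard for penalized least squares [7, Prop. 3]. Differentiating along a family of trajectories is the basic device of contraction analysis [8], [9, Thm. 2.8]. No result of [1]–[9] is used as a step in our proofs.

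Three features of the problem account for much of the machinery in [1].

- **(D1) Memory.** The regression may depend on the entire past. The original proof needs a boundedness induction, a lemma treating three types of window, and a limit argument.
- **(D2) Two error channels.** The filter and the regression are expanded separately, and the latter is estimated in a dual norm.
- **(D3) Multi-step contraction.** Linearizing each step separately produces averaged Jacobians. These lie only in the closed convex hulls of the sets that the hypothesis controls.

This paper simplifies each of them.

- **One induction.** Monotonicity of the weights controls the window average of a power law, for all windows at once. Induction on that power law closes the loop and gives a transient bound, which [1] does not provide.
- **One prediction identity.** Both error channels come from multiplying the same identity by a matrix. The regression is examined only along the segment from the estimate to the true weights.
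- **One interpolation.** Interpolating a whole block of errors produces products of actual Jacobians, to which the multi-step hypothesis applies directly.

The two main theorems, and the two one-sided error inequalities behind them, are due to [1]. Our contribution is the shorter derivation and the finite-time envelope.

Section II states the envelope lemma and Section III describes the estimator. Section IV states the results and compares the proofs, and Section V concludes. The appendices contain the complete arguments.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|v\|_G=(v^\top Gv)^{1/2}$, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The largest absolute row and column sums of $A$ are $\|A\|_\infty$ and $\|A\|_{1\to1}$. The spectral radius of $M$ is $\rho(M)$. Vector inequalities are componentwise, and $\operatorname{sign}0=0$.

## II. Preliminaries

### A. Window Averages

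Fix a window length $W\in\{1,2,\dots,\infty\}$ and a forgetting factor $\gamma\in(0,1]$. For $1\le t\le k$, let $\omega_{k,t}$ be proportional to $\gamma^{k-t}\mathbf 1\{k-t<W\}$, with $\sum_{t=1}^k\omega_{k,t}=1$. For scalars or vectors $y_1,\dots,y_k$, write

$$
[y_t]_k=\Big(\sum_{t=1}^k\omega_{k,t}\|y_t\|^2\Big)^{1/2},
$$

where $t$ is always the summation index. This is a seminorm, it is monotone in each $\|y_t\|$, and $[1]_k=1$. For random $y_t$, its $L^2$ norm is $[\,\|y_t\|_{L^2}]_k$.

For every $W$ and $\gamma$, the weight $\omega_{k,t}$ is nondecreasing in $t$. Hence

$$
\sum_{t=1}^k\omega_{k,t}\,y_t\le\frac1k\sum_{t=1}^ky_t
\qquad\text{whenever }y_1\ge\dots\ge y_k. \tag{1}
$$

This is Chebyshev's sum inequality. It follows by expanding $\sum_{t,t'}(\omega_{k,t}-\omega_{k,t'})(y_t-y_{t'})\le0$.

### B. A Power-Law Envelope

The main theorem uses the following lemma with $m=1$.

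**Lemma II.1 (Envelope).** *Let $\rho,\kappa,c,f,f'\ge0$ and $q\in(0,1)$ satisfy $\rho+\kappa c\le q$. Let $m\ge1$ and $k_1>2m$ be integers. Suppose that finite nonnegative numbers $X_k$ $(k\ge0)$ and $Y_k$ $(k\ge k_1-m)$ satisfy*

$$
\begin{aligned}
X_k&\le\rho X_{k-m}+\kappa\max_{k-m\le j<k}Y_j+f, &&k\ge k_1,\\
Y_k&\le c\,[X_{t-1}]_k+f', &&k\ge k_1-m.
\end{aligned}
$$

*Let $(X^*,Y^*)\ge0$ solve $X^*=\rho X^*+\kappa Y^*+f$ and $Y^*=cX^*+f'$, and put*

$$
u_k=(k_1/k)^{(1-q)/2}\max_{0\le t<k_1}X_t. \tag{2}
$$

*Then $X_{k-1}\le X^*+u_k$ for $k\ge1$, and $Y_k\le Y^*+c\,u_k/\sqrt q$ for $k\ge k_1-m$.*

*Proof.* Appendix A. ∎

## III. Problem Formulation

### A. The Network and Its Lifting

We use the setting of [1]. A network of $p$ nodes with states $x_{i,k}\in\mathbb R^n$ evolves by

$$
x_{i,k+1}=\tilde x_{i,k+1}+w_{i,k},\qquad
\tilde x_{i,k+1}=f_i(x_{i,k})+\sum_ja_{ij,k}\,g(x_{i,k},x_{j,k}).
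$$

Dropping the node index denotes stacking. The matrix $A_k=[a_{ij,k}]$ is supported on a set $\mathcal I$ with at most $\bar p$ entries per row, and $a_k$ lists those entries. We identify any vector $a\in\mathbb R^{\mathcal I}$ with its matrix $A$ in the same way.

Let $\phi$ be a node dictionary, and let $\Phi(x)$ stack the vectors $\phi(x_i)$. Let $\chi$ be an interaction dictionary, and let $L,B_1,\dots,B_p$ be the learned matrices. The matrix $U(x)$ is block diagonal, and its $i$th block has the columns $B_i\chi(x_i,x_j)$, $(i,j)\in\mathcal I$. The lifted predictor with weights $a$ is

$$
P_a(x)=L\Phi(x)+U(x)a.
$$

The lifted dynamics and the measurements are

$$
\Phi(x_{k+1})=P_{a_k}(x_k)+\delta_k+\xi_k,\qquad z_k=H_k\Phi(x_k)+v_k, \tag{3}
$$

where $\delta_k=\Phi(\tilde x_{k+1})-P_{a_k}(x_k)$ is the model mismatch and $\xi_k=\Phi(x_{k+1})-\Phi(\tilde x_{k+1})$ is the lifted noise.

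The vectors $w_k,v_k$ are centered, mutually independent, and independent of the initial data of the network and the estimator. They satisfy $\|w_k\|_{L^2}\le\sigma_w$ and $\|v_k\|_{L^2}\le\sigma_v$. The sequences $A_k$ and $H_k$ are deterministic; if they are random and independent of the noise and initial data, we condition on them. Let $\mathcal F_k$ be generated by the initial data, the $w_t$ with $t<k$, and the $v_t$ with $t\le k$. Put $\bar\xi_k=\mathbb E[\xi_k\mid\mathcal F_k]$.

### B. The Estimator

Let $\Pi$ select the state coordinates of a lifted vector. Given a gain $K_t$, the filter computes

$$
\hat x_t=\Gamma_t\,P_{\hat a^{\rm alg}_{t-1}}(\hat x_{t-1})+\Pi K_tz_t,
\qquad \Gamma_t=\Pi(I-K_tH_t). \tag{4}
$$

The regression data are

$$
\hat y_t=z_t-H_tL\Phi(\hat x_{t-1}),\qquad D_t=H_t\hat U_{t-1},\qquad \hat U_{t-1}=U(\hat x_{t-1}).
$$

Given deterministic $\lambda_k,\mu_0\ge0$ and a closed convex set $\mathcal A$ (a box in [1]), the vector $\hat a_k$ minimizes

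$$
J_k(a)=\tfrac12[\hat y_t-D_ta]_k^2+\tfrac{\mu_0}{2}\|a\|^2+\lambda_k\|a\|_1
\quad\text{over }a\in\mathcal A. \tag{5}
$$

The solver returns an approximation $\hat a_k^{\rm alg}$. Everything the estimator computes up to time $k$ is $\mathcal F_k$-measurable. The gain rule is otherwise arbitrary, and includes the covariance recursion of [1].

With $G_k=\sum_t\omega_{k,t}D_t^\top D_t+\mu_0I$, the errors of interest are

$$
e_k=x_k-\hat x_k,\qquad \Delta_k=\hat a_k-a_k,\qquad
X_k=\|e_k\|_{L^2},\qquad Y_k=\|G_k^{1/2}\Delta_k\|_{L^2}.
$$

## IV. Theoretical Analysis

### A. Standing Assumptions

**Assumption 1 (Dictionaries).**

- **(A1)** $\Pi\Phi(x)=x$.
- **(A2)** $\phi$ is $C^1$ and $L_\phi$-Lipschitz. We write $J_\Phi$ for the Jacobian of $\Phi$.
- **(A3)** $\|\chi(x,y)\|\le b_\chi$ and $\|\chi(x,y)-\chi(x',y')\|\le L_\chi(\|x-x'\|+\|y-y'\|)$.

Set $b=\max_i\|B_i\|$ and

$$
\ell_U(A)=bL_\chi\Big(\|A\|_\infty+\sqrt{\|A\|_\infty\|A\|_{1\to1}}\Big).
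$$

**Assumption 2 (Closed loop).** There are $k_0\ge1$ and finite deterministic constants for which the following hold. Bounds on random quantities are almost sure.

- **(C1)** For all $k$: $a_k\in\mathcal A$, $\|\delta_k\|_{L^2}\le\varepsilon_{\rm rep}$ and $\|H_k\|\le\bar h$. Also $X_t<\infty$ for $t\le k_0$.
- **(C2)** For all $k$: $\|a_{k+1}-a_k\|\le\nu$, $|\operatorname{supp}a_k|\le s$, $\|a_k\|\le\bar a$ and $\ell_U(A_k)\le\ell_U$.
- **(C3)** $G_k\succeq\mu I$ for $k\ge k_0$, with $\mu>0$.
- **(C4)** For $t\ge1$: $\sup_x\|\Gamma_tLJ_\Phi(x)\|\le\rho_L$, $\|\Gamma_t\|\le\kappa_K$ and $\|\Pi K_t\|\le\kappa_v$. For $t>k_0$: $\|\Gamma_t\hat U_{t-1}G_{t-1}^{-1/2}\|\le\kappa_U$.
- **(C5)** $\|\hat a_k^{\rm alg}-\hat a_k\|\le\varepsilon_{\rm opt}$ for $k\ge k_0$.

All of these conditions are among the hypotheses of [1, Thm. VI.4]. The constants below are also those of [1]:

$$
\begin{aligned}
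b_U&=\sqrt{\bar p}\,b\,b_\chi, & b_D&=\bar h\,b_U,\\
\rho_x&=\rho_L+\kappa_K\ell_U, & c_e&=\sup_{t,x}\|H_tLJ_\Phi(x)\|+\bar h\,\ell_U,\\
\sigma_\varepsilon^2&=\bar h^2L_\phi^2\sigma_w^2+\sigma_v^2, &
\beta_{\rm rep}&=\sup_t\|H_t(\delta_{t-1}+\bar\xi_{t-1})\|_{L^2},\\
n_{{\rm eff},k}&=\Big(\sum_t\omega_{k,t}^2\Big)^{-1}, & \ell_k^{(2)}&=[k-t+1]_k.
\end{aligned}
$$

The forcing terms are

$$
\begin{aligned}
f_x&=\kappa_K(\varepsilon_{\rm rep}+L_\phi\sigma_w+b_U\varepsilon_{\rm opt})+\kappa_v\sigma_v,\\
f_{y,k}&=\frac{\lambda_k\sqrt s+\mu_0\bar a}{\sqrt\mu}+b_D\nu\,\ell_k^{(2)}+\beta_{\rm rep}
+\frac{b_D\sigma_\varepsilon}{\sqrt{\mu\,n_{{\rm eff},k}}}.
\end{aligned}
$$

Define $f_y$ like $f_{y,k}$, with $\lambda_k$ and $\ell_k^{(2)}$ replaced by their upper limits and $n_{{\rm eff},k}$ by its lower limit. The drift term is zero if $\nu=0$. Thus $\limsup_kf_{y,k}\le f_y$.

### B. Closed-Loop Joint Error Bound

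**Theorem IV.1 (Closed-loop error; [1, Thm. VI.4]).** *Suppose that Assumptions 1 and 2 hold, that $\lambda_k$ is bounded, and that at least one of $W<\infty$, $\gamma<1$, $\nu=0$ is true. Put*

$$
M=\begin{bmatrix}\rho_x&\kappa_U\\c_e&0\end{bmatrix},\qquad \rho_{\rm cl}=\rho_x+\kappa_Uc_e.
$$

*The conditions $\rho(M)<1$ and $\rho_{\rm cl}<1$ are equivalent. Under them, $(X_k)_{k\ge0}$ and $(Y_k)_{k\ge k_0}$ are bounded, and*

$$
\limsup_{k\to\infty}\begin{bmatrix}X_k\\Y_k\end{bmatrix}
\le(I-M)^{-1}\begin{bmatrix}f_x\\f_y\end{bmatrix}
=\frac1{1-\rho_{\rm cl}}\begin{bmatrix}f_x+\kappa_Uf_y\\c_ef_x+(1-\rho_x)f_y\end{bmatrix}. \tag{6}
$$

*In addition, $\limsup_k\|\hat a_k^{\rm alg}-a_k\|_{L^2}\le\mu^{-1/2}\limsup_kY_k+\varepsilon_{\rm opt}$.*

*Proof.* Appendix B. ∎

**Remark IV.1 (Evaluating the bias).** The estimates of $\beta_{\rm rep}$ in [1] can be inserted in (6), although the proof does not need them. If the Jacobian $J_\phi$ is $L_2$-Lipschitz, then $\xi_{i,k}$ differs from the conditionally centered vector $J_\phi(\tilde x_{i,k+1})w_{i,k}$ by at most $L_2\|w_{i,k}\|^2/2$. Hence $\beta_{\rm rep}\le\bar h(\varepsilon_{\rm rep}+L_2\sigma_w^2/2)$. For linear sensors $H_t=C_t\Pi$, we have $H_t\xi_{t-1}=C_tw_{t-1}$, so $\beta_{\rm rep}=\sup_t\|C_t\Pi\delta_{t-1}\|_{L^2}$.

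### C. Intermittent Sensing

For $\chi\in C^1$, let $\mathcal S_t$ be the set of Jacobians $\Gamma_t\,\partial_xP_a(x)$, taken over all $x$ and all $a\in\mathcal A$ with $\ell_U(A)\le\ell_U$.

**Assumption 3 (Multi-step contraction).** There are an integer $m\ge1$ and constants $\rho_m\in[0,1)$ and $\varpi\ge1$ with the following property. Almost surely, whenever $k-r\ge k_0$ and $S_t\in\mathcal S_t$, the norm $\|S_k\cdots S_{k-r+1}\|$ is at most $\rho_m$ if $r=m$, and at most $\varpi$ if $1\le r<m$.

**Theorem IV.2 (Multi-step error; [1, Thm. VI.6]).** *In the hypotheses of Theorem IV.1, let $\chi\in C^1$ and replace the bound $\rho_L$ in (C4) by Assumption 3. Then every assertion of that theorem holds with*

$$
(\rho_x,\ \kappa_U,\ f_x)\quad\text{replaced by}\quad(\rho_m,\ m\varpi\kappa_U,\ m\varpi f_x). \tag{7}
$$

*In particular, the small-gain condition becomes $\rho_m+m\varpi\kappa_Uc_e<1$. If all of (C4) holds and $\rho_x<1$, then Assumption 3 holds with $m=\varpi=1$ and $\rho_1\le\rho_x$.*

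*Proof.* Appendix C. ∎

### D. The Transient

Both theorems are obtained as limits of the following bound.

**Corollary IV.3 (Finite-time envelope).** *Assume the hypotheses of Theorem IV.1, with $\rho_{\rm cl}\le q$ for some $q\in(0,1)$, and set $m=1$. Fix an integer $k_1\ge\max\{k_0+m,\,2m+1\}$. Let $(X^*,Y^*)$ be the right side of (6) with $f_y$ replaced by $\sup_{k\ge k_1-m}f_{y,k}$. Then, with $u_k$ from (2),*

$$
X_k\le X^*+u_k,\qquad Y_k\le Y^*+c_eu_k/\sqrt q\qquad(k\ge k_1). \tag{8}
$$

*The same holds under the hypotheses of Theorem IV.2, with its value of $m$ and the substitution (7).*

*Proof.* Step 4 of Appendix B and Step 2 of Appendix C. ∎

The exponent $(1-q)/2$ is valid for every window. We do not claim that it is optimal.

### E. Comparison with the Original Proof

| Task | Proof in [1] | Present proof |
|---|---|---|
| Error equations | Separate expansions for the two modules | One identity, multiplied by $\Gamma_t$ or $H_t$ |
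| Regression | Support splitting, dual norm and a self-normalized lemma | One directional derivative and Cauchy–Schwarz |
| Old data | A lemma with three window cases | Inequality (1) |
| Closing the loop | Induction for boundedness, then inequalities for the upper limits | One induction, which also bounds the transient |
| Multi-step case | Averaged Jacobians, a convex-hull lemma, and both passes repeated | The chain rule and the same envelope |

The Lipschitz and martingale estimates that produce the constants are the same in both proofs. They are included in full below.

## V. Conclusion

Under the assumptions of [1], both closed-loop theorems follow from one prediction identity, the optimality of the regression, and an induction on a power law. The induction uses only that the window weights sum to one and do not favor older data. It also gives an explicit transient bound. The excitation and small-gain conditions remain hypotheses, and the argument does not make them easier to verify.

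## Appendix A: Proof of Lemma II.1

The sequence $u_t^2$ is a nonnegative multiple of $t^{q-1}$, which decreases. Also $\sum_{t\le k}t^{q-1}\le\int_0^k\tau^{q-1}d\tau=k^q/q$. So (1) gives

$$
[u_t]_k\le u_k/\sqrt q.
$$

The bound $X_{t-1}\le X^*+u_t$ holds for $t\le k_1$ by (2). Suppose that it holds for all $t\le k$, where $k\ge k_1$. Then, for $k_1-m\le j\le k$,

$$
Y_j\le c\,(X^*+[u_t]_j)+f'\le Y^*+c\,u_j/\sqrt q.
$$

Consequently,

$$
X_k-X^*\le\rho\,u_{k-m+1}+\kappa c\,u_{k-m}/\sqrt q\le\sqrt q\,u_{k-m}\le u_{k+1}.
$$

The last inequality holds because $k+1\le2(k-m)$ and $q\,2^{1-q}\le q\,e^{1-q}\le1$. Both claims follow by induction. ∎

## Appendix B: Proof of Theorem IV.1

*Step 1 (prediction identity).* Each block of $U(x)$ has at most $\bar p$ columns, each of norm at most $b\,b_\chi$. Hence $\|U(x)\|\le b_U$ and $\|D_t\|\le b_D$. By (A2), $\|\xi_t\|_{L^2}\le L_\phi\sigma_w$.

Put $\epsilon_i=\|x_i-x_i'\|$. The $i$th block of $(U(x)-U(x'))a$ has norm at most $bL_\chi(\|A\|_\infty\epsilon_i+\sum_j|a_{ij}|\epsilon_j)$. By Cauchy–Schwarz,

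$$
\sum_i\Big(\sum_j|a_{ij}|\epsilon_j\Big)^2
\le\|A\|_\infty\sum_{i,j}|a_{ij}|\epsilon_j^2
\le\|A\|_\infty\|A\|_{1\to1}\|x-x'\|^2.
$$

So $x\mapsto U(x)a$ is $\ell_U(A)$-Lipschitz. For any matrix $C$ of compatible size, the mean value inequality then gives

$$
\operatorname{Lip}(CP_a)\le\sup_x\|CLJ_\Phi(x)\|+\|C\|\,\ell_U(A). \tag{9}
$$

Let $r_t=P_{a_{t-1}}(x_{t-1})-P_{a_{t-1}}(\hat x_{t-1})$. By (3),

$$
\Phi(x_t)=L\Phi(\hat x_{t-1})+\hat U_{t-1}a_{t-1}+r_t+\delta_{t-1}+\xi_{t-1}. \tag{10}
$$

By (9), $\|\Gamma_tr_t\|\le\rho_x\|e_{t-1}\|$ and $\|H_tr_t\|\le c_e\|e_{t-1}\|$.

*Step 2 (filter: multiply by $\Gamma_t$).* By (A1) and (3), $x_t=\Gamma_t\Phi(x_t)+\Pi K_t(z_t-v_t)$. Insert (10) and subtract (4):

$$
\begin{aligned}
e_t&=\Gamma_tr_t+d_t,\\
d_t&=\Gamma_t\hat U_{t-1}(a_{t-1}-\hat a^{\rm alg}_{t-1})+\Gamma_t(\delta_{t-1}+\xi_{t-1})-\Pi K_tv_t.
\end{aligned} \tag{11}
$$

For $t>k_0$, the vector $a_{t-1}-\hat a_{t-1}^{\rm alg}$ is within $\varepsilon_{\rm opt}$ of $-\Delta_{t-1}$. Thus (C1) and (C4) give

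$$
\|d_t\|_{L^2}\le\kappa_UY_{t-1}+f_x,\qquad
X_t\le\rho_xX_{t-1}+\kappa_UY_{t-1}+f_x\qquad(t>k_0). \tag{12}
$$

*Step 3 (regression: multiply by $H_t$).* Fix $k\ge k_0$ and write $\Delta=\Delta_k$. By (10), $\hat y_t-D_ta_k=\eta_t+\varepsilon_t$ for $t\le k$, where

$$
\begin{aligned}
\eta_t&=H_tr_t+D_t(a_{t-1}-a_k)+H_t(\delta_{t-1}+\bar\xi_{t-1}),\\
\varepsilon_t&=H_t(\xi_{t-1}-\bar\xi_{t-1})+v_t.
\end{aligned}
$$

The two summands of $\varepsilon_t$ are independent and centered, and conditional centering does not increase an $L^2$ norm. Hence $\|\varepsilon_t\|_{L^2}\le\sigma_\varepsilon$. Since $D_t$ is bounded and $\mathcal F_{t-1}$-measurable, the vectors $D_t^\top\varepsilon_t$ are martingale differences, and so are orthogonal in $L^2$. With $\varsigma=\sum_t\omega_{k,t}D_t^\top\varepsilon_t$, we therefore have

$$
\|\varsigma\|_{L^2}\le\frac{b_D\sigma_\varepsilon}{\sqrt{n_{{\rm eff},k}}},\qquad
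\|\eta_t\|_{L^2}\le c_eX_{t-1}+b_D\nu(k-t+1)+\beta_{\rm rep}. \tag{13}
$$

The second bound uses Step 1 and (C2).

For $0<\theta\le1$, the point $\hat a_k-\theta\Delta$ lies in $\mathcal A$. By convexity, its $\ell_1$ norm exceeds that of $\hat a_k$ by at most

$$
\theta(\|a_k\|_1-\|\hat a_k\|_1)\le-\theta\langle\operatorname{sign}a_k,\Delta\rangle\le\theta\sqrt s\,\|\Delta\|.
$$

Divide $0\le J_k(\hat a_k-\theta\Delta)-J_k(\hat a_k)$ by $\theta$ and let $\theta\downarrow0$. This gives the first line of

$$
\begin{aligned}
\|\Delta\|_{G_k}^2
&\le\sum_t\omega_{k,t}\langle\eta_t,D_t\Delta\rangle+\langle\varsigma-\mu_0a_k,\Delta\rangle+\lambda_k\sqrt s\,\|\Delta\|\\
&\le\Big([\eta_t]_k+\frac{\|\varsigma\|+\mu_0\bar a+\lambda_k\sqrt s}{\sqrt\mu}\Big)\|\Delta\|_{G_k}.
\end{aligned}
$$

The second line is Cauchy–Schwarz, since both $[D_t\Delta]_k$ and $\sqrt\mu\,\|\Delta\|$ are at most $\|\Delta\|_{G_k}$. Cancel one factor $\|\Delta\|_{G_k}$; the resulting bound is trivial if $\Delta=0$. Taking $L^2$ norms and using (13), we obtain

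$$
Y_k\le c_e[X_{t-1}]_k+f_{y,k}\qquad(k\ge k_0). \tag{14}
$$

*Step 4 (envelope).* The sequence $f_{y,k}$ is bounded. Indeed, $n_{{\rm eff},k}\ge1$, $\beta_{\rm rep}\le\bar h(\varepsilon_{\rm rep}+L_\phi\sigma_w)$, and $(\ell_k^{(2)})^2\le\sum_{0\le j<W}\gamma^j(j+1)^2$. The last sum is finite whenever $\nu>0$, by hypothesis. Starting from (C1), inequalities (12) and (14) show successively that each $X_k$ is finite, as is each $Y_k$ with $k\ge k_0$.

Let $\rho_{\rm cl}<1$, and take $q$ and $k_1$ as in Corollary IV.3. By (12) and (14), Lemma II.1 applies with $m=1$ and

$$
(\rho,\kappa,c,f,f')=\Big(\rho_x,\ \kappa_U,\ c_e,\ f_x,\ \sup_{k\ge k_1-1}f_{y,k}\Big).
$$

It gives (8), and hence boundedness. Letting $k\to\infty$ in (8), and then $k_1\to\infty$, gives (6). The bound on $\hat a_k^{\rm alg}-a_k$ follows from (C3) and (C5).

Finally, the eigenvalues of $M$ have product $-\kappa_Uc_e\le0$ and sum $\rho_x\ge0$. They are therefore $\rho(M)$ and some $z\le0$. The identity $1-\rho_{\rm cl}=\det(I-M)=(1-\rho(M))(1-z)$ proves the stated equivalence. ∎

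## Appendix C: Proof of Theorem IV.2

The omitted bound in (C4) always holds with $\rho_L=\kappa_K\|L\|L_\phi$. So (11)–(14) and the finiteness statements of Appendix B remain valid, since none of them uses the small-gain condition.

*Step 1 (interpolation).* Fix $k\ge k_0+m$ and a realization, so that $x_t$, $\Gamma_t$ and $d_t$ are fixed. For $\theta\in[0,1]$, set $e_{k-m}(\theta)=\theta e_{k-m}$ and, for $k-m<t\le k$,

$$
e_t(\theta)=\Gamma_t\Big(P_{a_{t-1}}(x_{t-1})-P_{a_{t-1}}\big(x_{t-1}-e_{t-1}(\theta)\big)\Big)+\theta d_t.
$$

Then $e_t(0)=0$, and $e_t(1)=e_t$ by (11). The chain rule gives

$$
e_t'(\theta)=S_t(\theta)\,e_{t-1}'(\theta)+d_t\qquad\text{with }S_t(\theta)\in\mathcal S_t.
$$

Iterating this recursion and applying Assumption 3 yields

$$
\|e_k\|\le\sup_{\theta\in[0,1]}\|e_k'(\theta)\|\le\rho_m\|e_{k-m}\|+\varpi\sum_{t=k-m+1}^k\|d_t\|.
$$

*Step 2 (envelope).* Take $L^2$ norms and use the first bound in (12):

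$$
X_k\le\rho_mX_{k-m}+m\varpi\kappa_U\max_{k-m\le j<k}Y_j+m\varpi f_x.
$$

Together with (14) and the small-gain condition, this is the hypothesis of Lemma II.1 with the constants (7), $c=c_e$ and $f'=\sup_{k\ge k_1-m}f_{y,k}$. The lemma gives (8). The remaining assertions follow as in Step 4 of Appendix B, under the substitution (7).

If all of (C4) holds, then (9) shows that every matrix in $\mathcal S_t$ has norm at most $\rho_x$. This proves the last statement of the theorem. ∎

## References

[1] C. Peng, Q. Zhu, X. Shen and Y. Zhu, "Joint state and topology estimation of nonlinear networks via Koopman lifting," arXiv:2606.17797, 2026. Also posted under the title "Online joint state and topology estimation for nonlinear networks with closed-loop error guarantees."

[2] Z.-P. Jiang, A. R. Teel and L. Praly, "Small-gain theorem for ISS systems and applications," *Math. Control Signals Systems*, vol. 7, pp. 95–120, 1994.

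[3] J. Mercer, "On the limits of real variants," *Proc. London Math. Soc.* (2), vol. 5, pp. 206–224, 1907.

[4] R. T. Leslie and E. R. Love, "An extension of Mercer's theorem," *Proc. Amer. Math. Soc.*, vol. 3, pp. 448–457, 1952.

[5] T. Chen and L. Wang, "Power-rate global stability of dynamical systems with unbounded time-varying delays," *IEEE Trans. Circuits Syst. II*, vol. 54, 2007.

[6] H. R. Feyzmahdavian, T. Charalambous and M. Johansson, "Asymptotic stability and decay rates of homogeneous positive systems with bounded and unbounded delays," arXiv:1406.7210, 2014.

[7] P. C. Bellec and A. B. Tsybakov, "Bounds on the prediction error of penalized least squares estimators with convex penalty," arXiv:1609.06675, 2016.

[8] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, pp. 683–696, 1998.

[9] H. Tsukamoto, S.-J. Chung and J.-J. E. Slotine, "Contraction theory for nonlinear stability analysis and learning-based control: A tutorial overview," arXiv:2110.00675, 2021.
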